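\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Affine Phase Retrieval without Re-sampling]{Affine Phase Retrieval via the Newton Method without Re-sampling}
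\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the recovery of a unit vector $\vx\in\C^n$ from the intensities $|\va_j^*\vx+b|^2$ by the undamped Newton method. The existing analysis requires $|b|^2\ge50$ and, at every step, either $O(n\log n)$ fresh Gaussian measurements or $O(\log^3n)$ fresh coded diffraction patterns (CDPs). We prove that a single set of $O(\log n)$ CDPs, or of $O(n+|b|^{-2}n\log n)$ Gaussian measurements, gives an error at most $2^{-2^{k-k_0}}$ after $k$ steps, with $k_0$ independent of $n$. This holds from the origin when $|b|^2>2$, and from any fixed point of bounded norm when $|b|^2\ge8$. Under Gaussian noise of variance $\sigma^2$, the iterates converge at the same rate to an estimate with error $O(\sigma|b|^{-1}\sqrt{n/m})$. When $|b|^2\ge C\log n$, we further show that $(2+\eta)n$ noiseless Gaussian measurements suffice for every $\eta>0$. The constant $2$ is optimal, and so is the order $\log n$ for discrete masks.
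\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase Retrieval with a Known Reference}
Phase retrieval asks for a signal $\vx\in\C^n$ given the intensities $|\va_j^*\vx|^2$. In holography a known reference wave is added before the intensity is recorded, and the data become
\begin{equation}\label{data}
y_j=|\va_j^*\vx+b|^2+w_j,\qquad j=1,\ldots,m,
\end{equation}
where $b\in\C$ is known and $w_j$ is noise. This is an instance of affine phase retrieval \cite{GSWX}. The reference removes the global phase ambiguity, and it is natural to minimize
\begin{equation}\label{loss}
f(\vz)=\frac1{2m}\sum_{j=1}^m\big(|\va_j^*\vz+b|^2-y_j\big)^2 .
\end{equation}

Gao \cite{Gao} proposed the Newton method for \eqref{loss}. Her main results \cite[Theorems 3.1 and 3.2]{Gao} treat $\|\vx\|=1$ and noiseless data, with an independent block of measurements at each step. They state that for $|b|^2\ge50$ the iteration from the origin reaches accuracy $\epsilon$ in $O(\log\log\frac1\epsilon)$ steps, using
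\[
m\ge Cn\log n\,\log\log\tfrac1\epsilon\ \text{ Gaussian measurements}\quad\text{or}\quad
L\ge C\log^3n\,\log\log\tfrac1\epsilon\ \text{ CDPs}.
\]
The dependence of the noisy error on $b$ is studied there numerically and left open. Huang and Xu \cite{HX} then showed that $f$ is strongly convex for $m\ge Cn\log n$ Gaussian measurements and a suitable reference. They deduced linear convergence of gradient descent with a step size of order $1/(n\log m)$.

For the classical problem $b=0$, second-order methods have been analyzed after a spectral initialization. Gao and Xu \cite{GX} proved quadratic convergence of the re-sampled Gauss--Newton method for real signals. Without re-sampling, Huang \cite{Huang} obtained a quadratic error recursion with a small additional linear term from $O(n\log^3n)$ Gaussian measurements. For CDPs, Huang and Wang \cite{HW} need $O(\log^2n)$ masks per step with re-sampling. Without it they need $O(\log^6n)$ masks and $O(\log n+\log\log\frac1\epsilon)$ steps. The prox-linear method \cite{DR} converges quadratically on fixed Gaussian data, but it solves a nonsmooth convex program at each step. For the semidefinite program PhaseLift, the number of masks was reduced from $O(\log^4n)$ \cite{CLS} to $O(\log^2n)$ \cite{GKK} and recently to $O(\log n)$ \cite{HL}; see \cite{CJWX} for stability.

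\subsection{Targets and Motivations}
Re-sampling makes the number of measurements grow without bound as $\epsilon\to0$, and the experiments in \cite{Gao} suggest that it is unnecessary. Our target is to remove it while keeping the iteration count $O(\log\log\frac1\epsilon)$ free of $n$.

Strong convexity does not give such a count. The Lipschitz constant of the Hessian grows polynomially with $n$, because of directions aligned with a single $\va_j$. One has to show that the iterates avoid these directions. For independent $\va_j$ this can be done by leaving out one measurement \cite{MWCC,Huang}. As noted in \cite{HW}, that device does not transfer directly to CDPs, where $n$ measurements share one mask.

We therefore expand the iterates in powers of $f-\E f$. Each coefficient is a combination of tensor contractions indexed by forests, and the Newton iteration converges quadratically on these expansions. The main estimate bounds the expectation of every such contraction with $O(\log n)$ vertices, using only $O(\log n)$ masks.

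Diagram expansions are an established tool for first-order iterations \cite{BLM,JP,GJKP}. In the Gaussian case we borrow from Bandeira and van Handel \cite{BvH} the idea of comparing moments with those of a model of logarithmic dimension. The reduction to a dimension inequality in Lemma \ref{count} is in the spirit of the finiteness criteria for Brascamp--Lieb inequalities \cite{BCCT}.

\subsection{Contributions}
All statements refer to the undamped Newton method on one fixed set of data.
\begin{itemize}
\item It reaches accuracy $\epsilon$ in $\log_2\log_2\frac1\epsilon+O(1)$ steps from $L\ge C\log n$ CDPs or $m\ge Cn(1+|b|^{-2}\log n)$ Gaussian measurements (Theorem \ref{main}).
\item For the start $\vz_0=\mathbf 0$, the condition $|b|^2\ge50$ is relaxed to $|b|^2\ge2+\eta$ for any $\eta>0$. At $|b|^2=2$ the expected Hessian at the origin is singular. Other starting points are covered when $|b|^2\ge8$.
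\item The rate persists under Gaussian noise, and the limit has error $O(\sigma|b|^{-1}\sqrt{n/m})$. This explains the improvement with $|b|$ observed in \cite[Section 4.2]{Gao}.
\item If $|b|^2\ge C\log n$, then $(2+\eta)n$ Gaussian measurements suffice (Theorem \ref{sharp}). No method improves the constant $2$, or the order $\log n$ for discrete masks at the stated success probability (Proposition \ref{lower}).
\end{itemize}

\begin{remark}
As in \cite{Gao}, the signal and the starting point are fixed independently of the measurements. By quadratic convergence we mean a doubly exponential error bound, which is what \cite[Theorem 3.2]{Gao} derives from its one-step inequality. We do not claim that one-step inequality with a dimension-free constant on fixed data, and we do not treat the Gauss--Newton variant.
\end{remark}

\subsection{Notations}
We assume $n\ge2$ and $\|\vx\|=1$. Multiplying $\vx$, $\vz$ and $b$ by a common phase changes nothing, so in the proofs we take $b>0$ and put $\lambda=1/b$. Coordinates are indexed by $\Z_n$, and $\ve_t$ are the coordinate vectors. We regard $\C^n$ as a real Euclidean space with $\langle\vu,\vv\rangle=\Re(\vu^*\vv)$. The matrix $A$ has rows $\va_j^*$. The $w_j$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $A$, and $\sigma=0$ is allowed.

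We fix $\eta\in(0,1]$ and $R\ge0$. Positive constants $C,c$ may change from line to line. They depend only on $\eta$, $R$ and the mask bound $M$ below.

\begin{definition}[Gaussian model]
The real and imaginary parts of all entries of the $\va_j$ are independent $\mathcal N(0,1/2)$ variables.
\end{definition}

\begin{definition}[Admissible CDPs model \cite{CLS}]
Here $m=nL$ and $\va_{(l,\nu)}[t]=d_l[t]e^{2\pi i\nu t/n}$ for $1\le l\le L$ and $\nu,t\in\Z_n$. The $d_l[t]$ are independent copies of a symmetric random variable $g$ with $|g|\le M$, $\E g^2=0$, $\E|g|^2=1$ and $\E|g|^4=2$.
\end{definition}

Symmetry means that $g$ and $-g$ have the same law. It is part of the model in \cite{CLS,HL,HW}, although it is not restated in \cite{Gao}, and we use it.

\subsection{Organization}
Section \ref{sec2} describes the iteration and the diagrams. Section \ref{sec3} proves three lemmas and then the convergence theorems. Section \ref{sec4} concludes. The Appendix contains three auxiliary lemmas, including the counting argument for CDPs.

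\section{Newton Iteration}\label{sec2}

\subsection{Gradient and Hessian}
The Wirtinger gradient of $f$, divided by $b^2$, is
\begin{equation}\label{grad}
F(\vz)=\frac1m\sum_{j=1}^m\Big(2\Re\,\va_j^*(\vz-\vx)+\lambda\big(|\va_j^*\vz|^2-|\va_j^*\vx|^2-w_j\big)\Big)(1+\lambda\va_j^*\vz)\,\va_j .
\end{equation}
Write $F(\vz)=F_0+F_1(\vz)+F_2(\vz,\vz)+F_3(\vz,\vz,\vz)$ with $F_r$ symmetric and real-multilinear. The derivative
\[
H(\vz)=F_1+2F_2(\vz,\cdot)+3F_3(\vz,\vz,\cdot)
\]
is the real Hessian of $f$ divided by $2b^2$. In both models \eqref{meanT} below shows that $\Phi=\E F$ and $J=\E H$ are given by
\begin{align}
\Phi(\vz)&=\vz-\vx+\lambda^2\big((2\|\vz\|^2-1)\vz-\vx\vx^*\vz\big),\label{Phi}\\
J(\vz)\vh&=\vh+\lambda^2\big((2\|\vz\|^2-1)\vh+4\langle\vz,\vh\rangle\vz-\vx\vx^*\vh\big).\label{J}
\end{align}
We also put $\Phi_r=\E F_r$.

\subsection{The Newton Method without Re-sampling}
We study the iteration
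\begin{equation}\label{newton}
\vz_{k+1}=\vz_k-H(\vz_k)^{-1}F(\vz_k),\qquad k\ge0 .
\end{equation}
It is the Newton update of \cite{Gao}, with all $m$ measurements used at every step. The increments $\vh_k=\vz_{k+1}-\vz_k$ satisfy
\begin{equation}\label{taylor}
-H(\vz_{k+1})\vh_{k+1}=F(\vz_{k+1})=F_2(\vh_k,\vh_k)+F_3(3\vz_k+\vh_k,\vh_k,\vh_k).
\end{equation}
The starting point is deterministic, and we assume
\begin{equation}\label{start}
\text{either}\quad \vz_0=\mathbf 0,\ \ |b|^2\ge2+\eta,\qquad\text{or}\quad\|\vz_0\|\le R,\ \ |b|^2\ge8 .
\end{equation}
Then $\lambda<1$, and \eqref{J} gives $J(\vz)\succeq\mu I$ for all $\vz$, where $\mu=\eta/(2+\eta)$. The population iterates are $\vp_0=\vz_0$ and $\vp_{k+1}=\vp_k-J(\vp_k)^{-1}\Phi(\vp_k)$.

\subsection{Diagrams}
Put $\va^+=\va$ and $\va^-=\overline{\va}$. For a sign vector $\varepsilon$ of length $r$, let $\va^\varepsilon=\va^{\varepsilon_1}\otimes\cdots\otimes\va^{\varepsilon_r}$, and define
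\[
T^\varepsilon=\frac{\lambda^{r-2}}m\sum_j\va_j^\varepsilon,\qquad
\Delta^\varepsilon=T^\varepsilon-\E T^\varepsilon,\qquad
W^\varepsilon=\frac{\lambda^r}m\sum_jw_j\va_j^\varepsilon .
\]
For $T^\varepsilon$ and $\Delta^\varepsilon$ we allow $r=2$, $r=3$, and $r=4$ with two signs of each kind. For $W^\varepsilon$ we allow $r=1$, and $r=2$ with opposite signs. In the CDPs model, summation over $\nu$ gives
\begin{equation}\label{Tcdp}
T^\varepsilon[t_1,\ldots,t_r]=\mathbf 1\Big\{\sum_i\varepsilon_it_i=0\text{ in }\Z_n\Big\}\,\frac{\lambda^{r-2}}L\sum_{l=1}^L\prod_{i=1}^rd_l^{\varepsilon_i}[t_i].
\end{equation}
The moment conditions on $g$, or Wick's formula in the Gaussian model, yield
\begin{equation}\label{meanT}
\E T^\varepsilon[t_1,\ldots,t_r]=\lambda^{r-2}\sum_\pi\prod_{\{i,i'\}\in\pi}\mathbf 1\{t_i=t_{i'}\}.
\end{equation}
Here $\pi$ ranges over the perfect matchings of plus signs with minus signs. There are at most two.

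\begin{definition}
A \emph{vertex} is a copy of some $\Delta^\varepsilon$ or $W^\varepsilon$, and its tensor indices are its \emph{slots}. A \emph{closed diagram} is a finite set of vertices in which some slots are joined in pairs by edges, so that the resulting multigraph is a forest. Every other slot is a \emph{leaf} and carries a deterministic unit vector. The value of the diagram is the scalar obtained by contracting, without conjugation, along all edges and leaves. The empty diagram has value $1$.

An \emph{open diagram} is either a closed diagram with one leaf vector removed, or a closed diagram times a deterministic unit vector. Its value lies in $\C^n$. We identify diagrams with their values, and we allow a deterministic scalar factor of modulus at most $1$.
\end{definition}

Conjugates of diagrams are diagrams, and so are products of a closed diagram with any diagram. If $\vu,\vv$ are open diagrams, then $\vu^\top\vv$ is a closed one. Contracting a vertex with open diagrams in all slots but one gives an open diagram. Under products and contractions the numbers of vertices add.

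By \eqref{grad}, each $F_r-\Phi_r$ is a linear combination of boundedly many vertices, with bounded coefficients, contracted with the arguments, with $\vx$, or with their conjugates.

For a random vector $\vu$, let $[\vu]_N$ be the infimum of $\sum_i|c_i|$ over all finite representations $\vu=\sum_ic_i\vu_i$, where the $c_i\in\C$ are deterministic and the $\vu_i$ are open diagrams with exactly $N$ vertices. If there is no such representation, $[\vu]_N=\infty$. For deterministic $\vu$ we have $[\vu]_0=\|\vu\|$.

\section{Convergence Property of the Newton Method without Re-sampling}\label{sec3}

The analysis has one small parameter $\delta>0$, defined by
\begin{equation}\label{delta}
\delta^2=\frac nm\big(1+\lambda^2(1+\sigma^2)\log n\big)\quad\text{(Gaussian)},\qquad
\delta^2=\frac{(1+\lambda^2\sigma^2)\log n}L\quad\text{(CDPs)}.
\end{equation}
Lemma \ref{moment} shows that each vertex contributes a factor $O(\delta)$ to the expectation of a diagram. Lemma \ref{conc} turns this into norm bounds. Lemma \ref{formal} proves quadratic convergence for the expansions of the iterates.

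\subsection{Three Crucial Lemmas}

\begin{lemma}[Moments of diagrams]\label{moment}
There is a constant $C_0$ such that, if $C_0\delta\le1$, every closed diagram $D$ with $V\le40\log n$ vertices satisfies $|\E D|\le(C_0\delta)^V$.
\end{lemma}

\begin{proof}
Assume $V\ge1$. In the first two steps $D$ has no vertex $W^\varepsilon$.

\smallskip\noindent\textbf{Step 1: The CDPs model.}
A \emph{flow} assigns an element $t_\alpha\in\Z_n$ to each slot $\alpha$, so that joined slots have equal values and $\sum_{\alpha\in v}\varepsilon_\alpha t_\alpha=0$ at each vertex $v$. A \emph{labeling} assigns a mask index $l(v)$ to each vertex. Let $\vu_\alpha$ be the vector at the leaf $\alpha$. By \eqref{Tcdp}, up to a deterministic factor of modulus at most $1$,
\[
D=L^{-V}\sum_{\text{labelings}}\ \sum_{\text{flows}}\ \prod_{\text{leaves }\alpha}\vu_\alpha[t_\alpha]\prod_v(\xi_v-\E\xi_v),
\qquad \xi_v=\prod_{\alpha\in v}d_{l(v)}^{\varepsilon_\alpha}[t_\alpha].
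\]
The expectation of $\prod_v(\xi_v-\E\xi_v)$ has modulus at most $(2M^4)^V$. It vanishes if some label is used by exactly one vertex.

It also vanishes unless the flow is \emph{even}, meaning that each pair $(l,t)$ occurs at an even number of slots. Indeed, changing the sign of $d_l[t]$ multiplies each $\xi_v$ by $\pm1$, and $\E\xi_v=0$ when that sign is $-1$. So $\xi_v-\E\xi_v$ is multiplied by the same sign, and the symmetry of $g$ applies.

Let $V_l$ be the number of vertices with label $l$. By Lemma \ref{count}, the sum of $\prod_\alpha|\vu_\alpha[t_\alpha]|$ over even flows is at most $C^V\prod_lV_l^{V_l}\le(eC)^V\prod_lV_l!$. There are $V!/\prod_lV_l!$ labelings with given sizes $(V_l)$, and at most $\binom Li2^V$ size vectors with $i$ nonzero entries. Only $i\le V/2$ contributes. Since $\binom Li\le L^i/i!\le e^V(L/V)^i$ and $V\le40\delta^2L\le L$,
\[
|\E D|\le C^VL^{-V}V!\,(L/V)^{V/2}\le C^V(V/L)^{V/2}\le(C\delta)^V .
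\]

\smallskip\noindent\textbf{Step 2: The Gaussian model.}
Expand each vertex as a sum over its row index and apply Wick's formula. This gives a sum over perfect matchings $\pi$ of plus slots with minus slots. By inclusion--exclusion, the centering removes exactly those $\pi$ in which some vertex is matched entirely within itself.

Suppose that the pairs of $\pi$ connect the vertices into $V-a(\pi)$ classes. Row indices agree within a class, so their sum, with the normalization $m^{-V}$, gives $m^{-a(\pi)}$. The pairs of $\pi$ and the edges of $D$ arrange the slots into leaf-to-leaf paths and some number $c(\pi)$ of cycles. Summing over coordinates gives a scalar of modulus at most $1$ for each path, and $n$ for each cycle. If $r_v$ is the order of the vertex $v$, then
\[
|\E D|\le S(n,m)\prod_v\lambda^{r_v-2},\qquad S(n,m)=\sum_\pi m^{-a(\pi)}n^{c(\pi)} .
\]
We have $c(\pi)\le a(\pi)$. To see this, merge each class into one vertex. This takes $a(\pi)$ identifications in a forest, so the cycle space of the resulting multigraph has dimension at most $a(\pi)$. The $c(\pi)$ cycles give nonzero edge-disjoint elements of that space.

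Let $p\in\{V,V+1\}$ be even and put $\kappa=\lfloor m/n\rfloor\ge m/(2n)$. As $p\le80\log n\le80n$,
\[
m^{-a}n^c\le\kappa^{-a}n^{c-a}\le80^V\kappa^{-a}p^{c-a},\qquad\text{so}\qquad S(n,m)\le80^VS(p,\kappa p).
\]
Now $S(p,\kappa p)$ is exactly the expectation of the same diagram in dimension $p$ with $\kappa p$ rows, with $\lambda=1$, scalar factor $1$, and $\ve_0$ at every leaf. Contracting a forest from its leaves shows that its value is bounded in modulus by the product of the multilinear norms of its vertices. H\"older's inequality and Lemma \ref{tensor} therefore give
\[
|\E D|\le C^V\prod_v\Big(\frac1{\sqrt\kappa}+\frac{(\lambda^2p)^{r_v/2-1}}\kappa\Big)
\le C^V\Big(\frac1{\sqrt\kappa}+\frac{1+\lambda^2p}\kappa\Big)^V\le(C\delta)^V .
\]

\smallskip\noindent\textbf{Step 3: Noise vertices.}
If their number is odd, then $\E D=0$. If it is $2q>0$, Wick's formula for the noise gives at most $(2q)^q$ pairings of these vertices. Each pair merges into one tensor, because
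\[
\E_{\vw}\,W^\varepsilon\otimes W^{\varepsilon'}=\frac{\sigma^2\lambda^2}m\,T^{(\varepsilon,\varepsilon')} .
\]
After the $q$ mergers, cutting at most $q$ edges restores a forest. We cut them by inserting $I=\sum_t\ve_t\otimes\ve_t$, which produces at most $n^q$ terms. Then we write each merged tensor as $\Delta+\E T$ and use \eqref{meanT}. Replacing a vertex of a forest by a matching of its slots leaves a forest. Each term thus splits into at most $3^q$ closed diagrams without noise, having between $V-2q$ and $V$ vertices. Since $\sigma^2\lambda^2(n/m)\log n\le\delta^2$ in both models, Steps 1 and 2 give
\[
|\E D|\le\big(6q\sigma^2\lambda^2n/m\big)^q(C\delta)^{V-2q}\le(120\delta^2)^q(C\delta)^{V-2q}.\qedhere
\]
\end{proof}

Alignment with the measurement vectors is measured by the random norm
\[
\|\vu\|_A=\|\vu\|+\lambda m^{-1/2}\|\diag(A\vu)A\| .
\]
Put $N_0=\lceil10\log_2n\rceil$.

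\begin{lemma}[Concentration]\label{conc}
Suppose $C_0\delta\le1$. Each of the following bounds holds with probability at least $1-n^{-12}$.
\begin{itemize}
\item[(a)] $\|\vu\|_A\le C(C\delta)^N[\vu]_N$, for a given $0\le N\le N_0$ and a given random vector $\vu$.
\item[(b)] $\|Q\|\le C\delta$, for a given matrix $Q$ obtained from one vertex by contracting all slots but two with deterministic unit vectors.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $p=\lceil\log n/(N+1)\rceil$, so that $2p(N+1)\le40\log n$. Suppose first that $\vu$ is an open diagram with $N$ vertices. Then $\|\vu\|^{2p}$ is a closed diagram with $2pN$ vertices. The second term of $\|\vu\|_A$ is $\|Y\|^{1/2}$, where
\[
Y=\frac{\lambda^2}m\sum_j|\va_j^*\vu|^2\va_j\va_j^*=\Delta^{(-,+,+,-)}(\vu,\overline{\vu},\cdot,\cdot)+\lambda^2\|\vu\|^2I+\lambda^2\vu\vu^* .
\]
Hence $\tr Y^p=\sum_t\ve_t^\top Y^p\ve_t$ is a sum of $3^pn$ closed diagrams, each with between $2pN$ and $2pN+p$ vertices. As $\|Y\|^p\le\tr Y^p$, Lemma \ref{moment} gives
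\[
\big(\E\|\vu\|_A^{2p}\big)^{1/(2p)}\le3n^{1/(2p)}(C_0\delta)^N .
\]
For general $\vu$, Minkowski's inequality gives the same bound multiplied by $[\vu]_N$. Markov's inequality costs a further factor $n^{6/p}$, and $n^{1/p}\le e^{N+1}$.

(b) Let $p=\lceil\log n\rceil$. Then $\tr(Q^*Q)^p$ is a sum of $n$ closed diagrams with $2p$ vertices. Apply Lemma \ref{moment} and Markov's inequality.
\end{proof}

Let $s$ be a real formal variable. Put $F^s=\Phi+s(F-\Phi)$, and define $F_r^s$ and $H^s$ in the same way. These maps act on formal series $U=\sum_{N\ge0}\vu_Ns^N$ with random vector coefficients. Define
\[
Z_0=\vz_0,\qquad X_k=-H^s(Z_k)^{-1}F^s(Z_k),\qquad Z_{k+1}=Z_k+X_k .
\]
The constant term of $Z_k$ is $\vp_k$. The inverse exists as a formal series because the constant term of $H^s(Z_k)$ is $J(\vp_k)$. For $\rho\in(0,1)$ set
\[
[U]=\sum_{N\ge0}\rho^N[\vu_N]_N .
\]
This quantity is deterministic. We never need the series to converge at $s=1$.

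\begin{lemma}[Quadratic convergence of the expansions]\label{formal}
Assume \eqref{start}. There are $\rho\in(0,1)$ and $k_1$, depending only on $\eta$ and $R$, such that $[Z_k]\le C$ for all $k$ and
\[
[X_k]\le\epsilon_k:=2^{-2^{k-k_1}}\qquad\text{for }k\ge k_1 .
\]
\end{lemma}

\begin{proof}
The closure properties of diagrams, with \eqref{grad} and \eqref{Phi}, give for $0\le r\le3$
\begin{equation}\label{mass}
[\Phi_r(U_1,\ldots,U_r)]\le C\prod_i[U_i],\qquad
[s(F_r-\Phi_r)(U_1,\ldots,U_r)]\le C\rho\prod_i[U_i].
\end{equation}
The constants in this proof do not depend on $\rho$. By \eqref{J}, $J(\vp_k)$ is a multiple of the identity plus a symmetric operator of real rank at most $3$. Thus $J(\vp_k)^{-1}=c_0I+\sum_{i=1}^3c_i\langle\vv_i,\cdot\rangle\vv_i$ with deterministic unit vectors $\vv_i$ and $|c_i|\le1/\mu$. It follows that $[J(\vp_k)^{-1}U]\le4\mu^{-1}[U]$. Also $\|\vp_k\|\le C$ by Lemma \ref{pop}.

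Put $\gamma_k=[Z_k-\vp_k]$ and $E_k=H^s(Z_k)-J(\vp_k)$. If $\gamma_k\le1$, then \eqref{mass} gives
\[
[E_kU]\le C(\gamma_k+\rho)[U],\qquad[F^s(Z_k)-\Phi(\vp_k)]\le C(\gamma_k+\rho).
\]
The operator $E_k$ raises the degree in $s$, so the Neumann series for $H^s(Z_k)^{-1}$ is finite in each degree. Hence there is $\theta_0\in(0,1)$ such that $[H^s(Z_k)^{-1}U]\le C[U]$ whenever $\gamma_k,\rho\le\theta_0$. Let $\rho\le\theta_0$. We have
\[
H^s(Z_k)(X_k-\vp_{k+1}+\vp_k)=\Phi(\vp_k)-F^s(Z_k)-E_k(\vp_{k+1}-\vp_k),
\]
and the identity \eqref{taylor} holds for the formal iterates as well. Therefore, for some constant $C_1$,
\begin{align}
\gamma_{k+1}&\le C_1(\gamma_k+\rho)&&\text{if }\gamma_k\le\theta_0,\label{rec1}\\
[X_{k+1}]&\le C_1[X_k]^2&&\text{if }\gamma_k,\gamma_{k+1}\le\theta_0.\label{rec2}
\end{align}

Let $\theta=\min\{\theta_0,1/C_1\}$. By Lemma \ref{pop}, choose $k_1$ with $\|\vp_{k_1+1}-\vp_{k_1}\|\le\theta/8$. Since $\gamma_0=0$, \eqref{rec1} lets us choose $\rho$ so small that $\gamma_k\le\theta/16$ for $k\le k_1+1$. Then $[X_{k_1}]\le\theta/4=\theta\epsilon_{k_1}/2$.

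Suppose $[X_i]\le\theta\epsilon_i/2$ for $k_1\le i\le k$. Deleting a constant term does not increase $[\,\cdot\,]$, so $\gamma_k$ and $\gamma_{k+1}$ are at most $\theta/16+\sum_{i=k_1}^k[X_i]\le\theta$. Now \eqref{rec2} gives $[X_{k+1}]\le\theta\epsilon_{k+1}/2$. This proves both assertions by induction.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
There are constants $C$ and $k_0$, depending only on $\eta$, $R$ and $M$, with the following property. Let $\vx\in\C^n$ be a fixed unit vector, let $b$ and $\vz_0$ satisfy \eqref{start}, and let the data be given by \eqref{data}. Suppose that
\[
m\ge Cn\Big(1+\frac{(1+\sigma^2)\log n}{|b|^2}\Big)\ \ \text{(Gaussian)}\qquad\text{or}\qquad
L\ge C\Big(1+\frac{\sigma^2}{|b|^2}\Big)\log n\ \ \text{(CDPs)}.
\]
Then, with probability at least $1-Cn^{-10}$, the iteration \eqref{newton} is well defined and converges to a strict local minimizer $\widehat{\vx}$ of $f$, with
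\[
\|\vz_k-\widehat{\vx}\|\le2^{-2^{k-k_0}}\quad\text{for all }k\ge k_0,\qquad
\|\widehat{\vx}-\vx\|\le\frac{C\sigma}{|b|}\sqrt{\frac nm}.
\]
In particular, if $\sigma=0$ and $0<\epsilon\le1/2$, then $\|\vz_k-\vx\|\le\epsilon$ for all $k\ge k_0+\log_2\log_2\frac1\epsilon$.
\end{theorem}

\begin{proof}
We may assume that $n$ exceeds any given constant, since otherwise the probability bound is vacuous. The sampling condition makes $\delta$ smaller than any given constant. Take $\rho$, $k_1$ and $\epsilon_k$ from Lemma \ref{formal}. Let $k_2$ be the first index with $\epsilon_{k_2}\le n^{-3}$. Then $\epsilon_{k_2}>n^{-6}$ and $k_2=O(\log\log n)$.

\smallskip\noindent\textbf{Step 1: The good event.}
We apply Lemma \ref{conc} $O(n)$ times. With probability at least $1-Cn^{-11}$ the following hold, where $q=C\delta/\rho\le1/2$:
\begin{itemize}
\item[(i)] $\|A\|^2\le2m$, $\|W^{(+)}\|\le1$ and $\|W^{(+,-)}\|\le1$;
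\item[(ii)] $\|\vx\|_A\le C$, and $\|\ve_t\|_A\le C$ for all $t$;
\item[(iii)] $\|H(\vv)-J(\vv)\|\le C\delta$ for all $\vv\in\mathcal P:=\{\vx,\vp_0,\ldots,\vp_{k_2}\}$;
\item[(iv)] if $U=\sum_N\vu_Ns^N$ is $Z_k$ or $X_k$ with $k\le k_2+1$, then $\|\vu_N\|_A\le Cq^N[U]$ for $N\le N_0$.
\end{itemize}
By (ii) and the triangle inequality,
\begin{equation}\label{crude}
\|\vu\|_A\le C\sqrt n\,\|\vu\|\qquad\text{for all }\vu\in\C^n .
\end{equation}
The definition of $\|\cdot\|_A$ gives $\frac{\lambda^2}m\sum_j|\va_j^*\vu|^2|\va_j^*\vv|^2\le\|\vu\|_A^2\|\vv\|^2$. Pair each term of \eqref{grad} with a unit vector, and use this bound, (i), (ii) and the Cauchy--Schwarz inequality. We obtain $\|F_0\|\le C$ and, for all vectors $\vu_i$,
\begin{equation}\label{multi}
\|F_r(\vu_1,\ldots,\vu_r)\|\le C\|\vu_1\|\prod_{i=2}^r\|\vu_i\|_A,\qquad r=1,2,3 .
\end{equation}
The same bounds hold for $\Phi_r$ by \eqref{Phi}. Every $\vv\in\mathcal P$ has $\|\vv\|_A\le C$, by (ii) and (iv). So \eqref{multi} gives $\|H(\vz)-H(\vv)\|\le C\|\vz-\vv\|_A$ when $\|\vz-\vv\|_A\le1$. By (iii), there is a constant $c_*>0$ such that
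\begin{equation}\label{convex}
H(\vz)\succeq\tfrac\mu2I\qquad\text{whenever }\|\vz-\vv\|_A\le c_*\text{ for some }\vv\in\mathcal P .
\end{equation}

\smallskip\noindent\textbf{Step 2: Approximate iterates.}
For $k\le k_2+1$, let $\tilde{\vz}_k$ be the sum of the coefficients of $Z_k$ of degree at most $N_0$. By (iv) and Lemma \ref{formal}, for small $\delta$,
\begin{equation}\label{approx}
\|\tilde{\vz}_k-\vp_k\|_A\le Cq\le c_*/4,\qquad\text{and}\qquad
\|\tilde{\vz}_{k+1}-\tilde{\vz}_k\|_A\le C\epsilon_k\ \text{ if }k_1\le k\le k_2 .
\end{equation}
Define $G(\vz,\vz')=F(\vz)+H(\vz)(\vz'-\vz)$, that is,
\[
G(\vz,\vz')=F_0+F_1(\vz')+F_2(\vz,2\vz'-\vz)+F_3(\vz,\vz,3\vz'-2\vz),
\]
and define $G^s$ likewise. We have $G^s(Z_k,Z_{k+1})=0$. If both series are truncated at degree $N_0$, the left side becomes a polynomial in $s$ with no terms of degree at most $N_0$. Its value at $s=1$ is a sum of $O(N_0^3)$ multilinear terms of higher degree. By (iv) and \eqref{multi}, each has norm at most $Cq^{N_0}\le Cn^{-10}$. Hence
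\begin{equation}\label{resid}
\|G(\tilde{\vz}_k,\tilde{\vz}_{k+1})\|\le n^{-9},\qquad k\le k_2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: The first $k_2$ steps.}
Put $\omega_k=\|\vz_k-\tilde{\vz}_k\|$, so that $\omega_0=0$. Suppose that $k\le k_2$, that $\vz_k$ is defined, and that $\omega_k\le n^{-8}$. Then $\|\vz_k-\tilde{\vz}_k\|_A\le n^{-7}$ by \eqref{crude}. By \eqref{approx} and \eqref{convex}, $H(\vz_k)\succeq\frac\mu2I$, so $\vz_{k+1}$ is defined. Since $G(\vz_k,\vz_{k+1})=0$,
\[
H(\vz_k)(\tilde{\vz}_{k+1}-\vz_{k+1})=\big(G(\vz_k,\tilde{\vz}_{k+1})-G(\tilde{\vz}_k,\tilde{\vz}_{k+1})\big)+G(\tilde{\vz}_k,\tilde{\vz}_{k+1}).
\]
The difference on the right has norm at most $C\omega_k$, by \eqref{multi} with $\vz_k-\tilde{\vz}_k$ as the first argument. Thus \eqref{resid} gives $\omega_{k+1}\le C(\omega_k+n^{-9})$. Because $k_2=O(\log\log n)$, induction yields $\omega_k\le(2C)^kn^{-9}\le n^{-8}$ for all $k\le k_2+1$.

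As $\epsilon_{k_2}>n^{-6}$, it follows from \eqref{approx} that
\begin{equation}\label{early}
\|\vh_k\|_A\le C\epsilon_k,\qquad k_1\le k\le k_2 .
\end{equation}
Moreover $\|\vp_{k_2}-\vx\|\le\sum_{k\ge k_2}[X_k]\le2n^{-3}$, since $\vp_k\to\vx$. With \eqref{crude} and \eqref{approx} this gives $\|\vz_{k_2}-\vx\|_A\le c_*/2$.

\smallskip\noindent\textbf{Step 4: The remaining steps.}
We claim that $n\|\vh_k\|_A\le\sqrt{\epsilon_k}$ for all $k\ge k_2$. For $k=k_2$ this follows from \eqref{early} and $\epsilon_{k_2}\le n^{-3}$. If it holds up to $k$, then $\|\vz_{k+1}-\vx\|_A\le c_*/2+2/n\le c_*$. So \eqref{convex} applies at $\vz_{k+1}$, and \eqref{taylor}, \eqref{crude} and \eqref{multi} give
\[
\|\vh_{k+1}\|_A\le C\sqrt n\,\|\vh_k\|_A^2\le n\|\vh_k\|_A^2 .
\]
This proves the claim. Together with \eqref{early}, it shows that $\vz_k$ tends to a limit $\widehat{\vx}$, with $\|\vz_k-\widehat{\vx}\|\le C\sqrt{\epsilon_k}$ for $k\ge k_1$. The stated rate follows on taking $k_0-k_1$ to be a large enough constant. We have $F(\widehat{\vx})=-\lim H(\vz_k)\vh_k=\mathbf 0$ and $\|\widehat{\vx}-\vx\|_A\le c_*$. By \eqref{convex}, $\widehat{\vx}$ is a strict local minimizer.

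\smallskip\noindent\textbf{Step 5: The error of the limit.}
The bound \eqref{convex} holds on the segment from $\vx$ to $\widehat{\vx}$, so $\|\widehat{\vx}-\vx\|\le2\mu^{-1}\|F(\vx)\|$. By \eqref{grad},
\[
F(\vx)=-\lambda m^{-1/2}Q\vw,\qquad Q=m^{-1/2}A^*\big(I+\lambda\diag(A\vx)\big).
\]
The map $Q:\R^m\to\C^n$ is independent of $\vw$, has real rank at most $2n$, and has norm at most $\sqrt2+\|\vx\|_A\le C$. The projection of $\vw$ onto $(\ker Q)^\perp$ has norm at most $C\sigma\sqrt n$ with probability at least $1-e^{-n}$. This gives the bound on $\|\widehat{\vx}-\vx\|$.
\end{proof}

For $|b|^2\ge\log n$ and $\sigma=0$, Theorem \ref{main} needs only $O(n)$ Gaussian measurements. We now determine the constant. The proof uses the leave-one-out construction of \cite{MWCC}, which was applied to the Gauss--Newton method in \cite{Huang}. Here the leave-one-out errors are shown to contract quadratically as well.

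\begin{theorem}\label{sharp}
Consider the Gaussian model with $\sigma=0$, a fixed unit vector $\vx$, and a fixed $\vz_0$ with $\|\vz_0\|\le R$. There are $C$ and $k_0$, depending only on $\eta$ and $R$, such that if
\[
m\ge(2+\eta)n\qquad\text{and}\qquad|b|^2\ge C\log n,
\]
then with probability at least $1-Cn^{-10}$ the iteration \eqref{newton} is well defined and $\|\vz_k-\vx\|\le2^{-2^{k-k_0}}$ for all $k\ge k_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} we may assume $m\le Cn$, and again $n$ may be taken large. Put $\ell=\sqrt{\log n}$ and $\tau=\lambda\ell$. By hypothesis $\tau$ is smaller than any given constant.

Let $\vv_k=\vz_k-\vx$ and $\beta_j=1+\lambda\va_j^*\vx$. For $t,t'\in\C$ define
\[
\phi_j(t)=\big(2\Re(\overline{\beta_j}t)+\lambda|t|^2\big)(\beta_j+\lambda t),\qquad
\Gamma_j(t,t')=\phi_j(t)+\phi_j'(t)(t'-t),
\]
where derivatives are taken over $\R$. The Newton step is the equation
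\begin{equation}\label{errform}
\Psi(\vv_k,\vv_{k+1})=\mathbf 0,\qquad\Psi(\vv,\vv')=\frac1m\sum_j\Gamma_j(\va_j^*\vv,\va_j^*\vv')\,\va_j .
\end{equation}
Define $\vv_k^{(i)}$ by the same recursion and starting point, with the term $j=i$ omitted. If its linear system is singular, set the next iterate to $\mathbf 0$. Then $\vv_k^{(i)}$ is independent of $\va_i$.

For $a\ge a'$, the singular values of a standard real Gaussian $a\times a'$ matrix lie within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Combine this with the Gaussian tail bound. With probability at least $1-Cn^{-10}$ we have $\|A\|\le C\sqrt n$ and, for all $i$, all $\vu$ and all $k\le n$,
\begin{equation}\label{looevent}
\frac2m\sum_{j\ne i}(\Re\,\va_j^*\vu)^2\ge c\|\vu\|^2,\qquad|\va_i^*\vx|\le4\ell,\qquad|\va_i^*\vv_k^{(i)}|\le4\ell\|\vv_k^{(i)}\| .
\end{equation}
For $|t|\le C\ell$ we then have $\|\phi_j'(t)-2\Re\|\le C\tau$ and $\|\phi_j''(t)\|\le C\lambda$. Since $\phi_j(0)=0$, for such $t$ and all $t'$,
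\begin{equation}\label{Gam}
|\Gamma_j(t,t')|\le C(|t'|+\lambda|t|^2),\qquad\|\partial_t\Gamma_j(t,t')\|\le C\lambda|t-t'| .
\end{equation}

Let $\theta_k=(R+1)2^{1-2^k}$, so that $\theta_{k+1}=\theta_k^2/(2R+2)$. We prove for $k\le n$ that
\begin{equation}\label{looind}
\|\vv_k\|\le\theta_k,\qquad\omega_k:=\max_i\|\vv_k-\vv_k^{(i)}\|\le\ell\theta_k/\sqrt n .
\end{equation}
This is clear for $k=0$. Assume it for some $k<n$. Comparing with $\vv_k^{(j)}$ and using $\|\va_j\|\le C\sqrt n$, we get $|\va_j^*\vv_k|,|\va_j^*\vv_k^{(i)}|\le C\ell\theta_k$ for all $i,j$. By \eqref{looevent} and the bound on $\phi_j'$, the full and the leave-one-out Hessians at step $k$ are bounded below by $(c/2)I$. The first bound in \eqref{Gam}, with $t'=0$, gives
\[
\|\vv_{k+1}\|,\ \|\vv_{k+1}^{(i)}\|\le C\tau\theta_k^2 .
\]
By \eqref{looevent}, $|\va_i^*\vv_{k+1}^{(i)}|\le C\ell\tau\theta_k^2$, and hence $|\va_j^*\vv_{k+1}^{(i)}|\le C\ell\tau\theta_k^2+C\sqrt n\,\omega_{k+1}$ for all $i,j$. By \eqref{errform} and its leave-one-out version,
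\[
H(\vz_k)(\vv_{k+1}^{(i)}-\vv_{k+1})=\Psi(\vv_k,\vv_{k+1}^{(i)})-\Psi(\vv_k^{(i)},\vv_{k+1}^{(i)})+\frac1m\Gamma_i(\va_i^*\vv_k^{(i)},\va_i^*\vv_{k+1}^{(i)})\,\va_i .
\]
Applying \eqref{Gam} to the right side, we find
\[
\omega_{k+1}\le C\lambda\big(\ell\theta_k+\sqrt n\,\omega_{k+1}\big)\omega_k+\frac{C\ell\tau\theta_k^2}{\sqrt n}
\le\frac{C\ell\tau\theta_k^2}{\sqrt n}+C\tau\omega_{k+1}.
\]
For small $\tau$ this proves \eqref{looind} for $k+1$.

For $k\ge n$ we use only $|\va_j^*\vv_k|\le C\sqrt n\|\vv_k\|$. As long as $\|\vv_k\|\le1/n$, the Hessian is bounded below as before and $\|\vv_{k+1}\|\le n\|\vv_k\|^2$. Since $n\theta_n\le2^{-2^{n-1}}$, we get $n\|\vv_k\|\le2^{-2^{k-1}}$ for all $k\ge n$. Together with \eqref{looind}, this proves the theorem.
\end{proof}

The following elementary bounds show that the sampling rates are sharp. Analogues of (b) for classical phase retrieval with erasure masks appear in \cite{GKK,HL}.

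\begin{proposition}\label{lower}
Let $\sigma=0$ and $b\ne0$.
\begin{itemize}
\item[(a)] In the Gaussian model with $m<2n$, almost surely $\vx$ lies on a real manifold of dimension $2n-m$ whose points all produce the same data.
\item[(b)] In the CDPs model, suppose that $n\ge3$ and that $g$ has an atom of mass $p_0$. Every recovery method fails on some fixed unit vector with probability at least $p_0^{2L}/2$. A failure probability $O(n^{-10})$ therefore requires $L=\Omega(\log n)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The real gradients of the intensities at $\vx$ are $2(\va_j^*\vx+b)\va_j$. They are linearly independent over $\R$ when the $\va_j$ are small multiples of real-independent vectors. Some maximal minor of the Jacobian is thus a nonzero polynomial in the real coordinates of $A$, and it is nonzero almost surely. Apply the implicit function theorem.

(b) Let $g_0$ be the atom, and choose $\zeta$ with $|\zeta|=1$ and $\zeta\overline{g_0}=g_0$. With probability $p_0^{2L}$ we have $d_l[1]=d_l[-1]=g_0$ for every $l$. Then $\va_j^*\ve_1$ and $\va_j^*(\zeta\ve_{-1})$ are conjugate for all $j$. Since $b$ is real, $\ve_1$ and $\zeta\ve_{-1}$ give the same data.
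\end{proof}

\section{Conclusion}\label{sec4}
The undamped Newton method for affine phase retrieval keeps its dimension-free quadratic rate when the same data are used at every step, with or without noise. It needs $O(\log n)$ masks, and with a strong reference and no noise it works at every Gaussian sampling ratio above $2$. For bounded $b$ our Gaussian bound is $O(n\log n)$, and we have not shown that the Newton method needs this logarithm. Nor have we shown that the limit in the noisy case is the global minimizer of $f$.

\section{Appendix}

Flows, labelings and even flows were defined in Step 1 of the proof of Lemma \ref{moment}.

\begin{lemma}[Counting even flows]\label{count}
Fix a closed diagram with $V$ vertices, none of them a noise vertex, and a labeling with class sizes $V_l$. With the convention $0^0=1$,
\[
\sum_{\text{even flows }t}\ \prod_{\text{leaves }\alpha}|\vu_\alpha[t_\alpha]|\le20^{4V}\prod_lV_l^{V_l}.
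\]
\end{lemma}

\begin{proof}
Let $S\le4V$ be the number of slots. Let $\mathcal F\subset\R^S$ be the space of real solutions $\varphi$ of the equations that define a flow. Since the diagram is a forest, $\varphi\in\mathcal F$ is determined by its values at the leaves.

Fix an even flow $t$ whose summand is nonzero. Choose a perfect matching $\pi$ of the slots in which matched slots have the same label and the same value of $t$. We attach nonnegative costs to two kinds of linear forms on $\mathcal F$:
\begin{itemize}
\item for $\{\alpha,\alpha'\}\in\pi$ with label $l$, the form $\varphi_\alpha-\varphi_{\alpha'}$ has cost $\log V_l$;
\item for a leaf $\alpha$, the form $\varphi_\alpha$ has cost $-\log|\vu_\alpha[t_\alpha]|^2$.
\end{itemize}
These forms span the dual of $\mathcal F$. Select a basis from them greedily, in order of increasing cost. For $\theta\ge0$, the number of basis elements of cost greater than $\theta$ is $\dim\mathcal U$, where $\mathcal U\subset\mathcal F$ is the common kernel of all the forms of cost at most $\theta$.

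\smallskip\noindent\textbf{Step 1: A dimension inequality.}
Let $\mathcal B$ be the set of vertices $v$ with $\log V_{l(v)}>\theta$, and let $\mathcal G$ be the set of leaves of cost greater than $\theta$. We claim that
\begin{equation}\label{dim}
\dim\mathcal U\le|\mathcal B|+\tfrac12|\mathcal G| .
\end{equation}
The set $\mathcal B$ is a union of label classes, so each pair of $\pi$ lies entirely inside or entirely outside $\mathcal B$. Link two slots if they are joined by an edge, or if they form a pair of $\pi$ outside $\mathcal B$. A slot has at most one link of each kind. The leaves are the slots that lack the first kind, and the slots of $\mathcal B$ are those that lack the second. The links therefore form cycles and paths, and a path joins two leaves, two slots of $\mathcal B$, or a slot of $\mathcal B$ and a leaf. A leaf that is itself a slot of $\mathcal B$ counts as a path of the third type.

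Every $\varphi\in\mathcal U$ is constant on each path and vanishes at the leaves outside $\mathcal G$. We bound the dimension of its leaf values in groups. A path between two leaves contributes at most $1$, and it contributes $0$ unless both leaves lie in $\mathcal G$.

The paths between two slots of $\mathcal B$ are the edges of a multigraph on $\mathcal B$. Consider a component with $a$ vertices and $e\ge a-1$ edges, from which $h$ paths lead to leaves in $\mathcal G$. Counting slots gives $h\le4a-2e$. We show that the values at these $h$ leaves range over a space of dimension at most $a+h/2$.

This is trivial if $h\le2a$. Otherwise $e=a-1$, so the component is a tree and $h\le2a+2$. Add the flow equations of its $a$ vertices, with signs chosen so that the two terms belonging to each tree edge cancel. What remains is a relation $\sum\pm\varphi_\alpha=0$ among the $h$ leaves. The dimension is then at most $h-1\le a+h/2$. Summing over all groups proves \eqref{dim}.

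\smallskip\noindent\textbf{Step 2: The cost of the basis.}
Integrate \eqref{dim} over $\theta\ge0$. The total cost of the basis is at most $\sum_lV_l\log V_l-\sum_\alpha\log|\vu_\alpha[t_\alpha]|$, where the last sum is over all leaves. Let $\Pi$ and $\Lambda$ be the sets of pairs and of leaves used in the basis, and let $l(P)$ be the label of a pair $P$. Exponentiating and rearranging gives
\begin{equation}\label{weight}
\prod_{\text{leaves }\alpha}|\vu_\alpha[t_\alpha]|\le\prod_lV_l^{V_l}\cdot\prod_{P\in\Pi}V_{l(P)}^{-1}\cdot\prod_{\alpha\in\Lambda}|\vu_\alpha[t_\alpha]|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Summation.}
Call $(\Pi,\Lambda,(t_\alpha)_{\alpha\in\Lambda})$ the code of $t$. All flows with a given code solve one system of congruences modulo $n$. It consists of the flow equations, the equalities on $\Pi$, and the prescribed values on $\Lambda$. Since $\Pi$ and $\Lambda$ give a basis of the dual of $\mathcal F$, the integer matrix of this system has rank $S$ over $\R$. Choose a nonsingular $S\times S$ submatrix $Q$. By the Smith normal form, the system has at most $|\det Q|$ solutions in $\Z_n^S$. Each row has Euclidean norm at most $2$, so $|\det Q|\le2^S$ by Hadamard's inequality.

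It remains to sum the right side of \eqref{weight} over codes. To specify $\Pi$, let each slot either do nothing or point to one of the at most $4V_l$ slots with its label $l$. The sum of the second product is thus at most $5^S$. The $\vu_\alpha$ are unit vectors, so the sum of the third product over $\Lambda$ and its values is at most $2^S$. The total factor is at most $2^S5^S2^S\le20^{4V}$.
\end{proof}

The next estimate is standard, and we include its proof for completeness.

\begin{lemma}\label{tensor}
Let $p$ be even and let $\kappa\ge1$ be an integer. Consider the Gaussian model in dimension $p$ with $\kappa p$ rows and $\lambda=1$. If $\Delta$ is a tensor $\Delta^\varepsilon$ of order $r$, and $\|\Delta\|$ is its norm as a multilinear form, then
\[
\big(\E\|\Delta\|^p\big)^{1/p}\le C\big(\kappa^{-1/2}+p^{r/2-1}/\kappa\big).
\]
\end{lemma}

\begin{proof}
Using a $1/8$-net of the unit sphere, $\|\Delta\|$ is at most twice the maximum of $|\Delta|$ over $17^{8p}$ fixed tuples of unit vectors. So it suffices to bound the $p$-th moment at one tuple. There $\kappa p\,\Delta=\sum_{j\le\kappa p}\xi_j$, where the $\xi_j$ are independent and centered, and $\E|\xi_j|^a\le C^a(a!)^{r/2}$ for integers $a\ge1$. Terms in which an index occurs once have mean zero, so
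\[
\E\Big|\sum_j\xi_j\Big|^p\le C^p\sum_{i=1}^{p/2}\binom{\kappa p}i\sum_{\substack{a_1+\cdots+a_i=p\\a_1,\ldots,a_i\ge2}}p!\,(a_1!\cdots a_i!)^{r/2-1}.
\]
We have $\binom{\kappa p}i\le e^p\kappa^i$ and $a_1!\cdots a_i!\le2^ip^{p-2i}$, and there are at most $2^p$ compositions of $p$. The right side is therefore at most $C^p\max_i(\sqrt\kappa\,p)^{2i}(p^{r/2})^{p-2i}\le C^p(\sqrt\kappa\,p+p^{r/2})^p$. Divide by $(\kappa p)^p$.
\end{proof}

\begin{lemma}[The population iteration]\label{pop}
Under \eqref{start}, $\|\vp_k-\vx\|\le C(1-c)^k$ for all $k$, where $C$ and $c\in(0,1)$ depend only on $\eta$ and $R$.
\end{lemma}

\begin{proof}
Put $B=b^2$.

\smallskip\noindent\textbf{1. The case $\vz_0=\mathbf 0$, $B\ge2+\eta$.}
By \eqref{Phi} and \eqref{J}, $\vp_k=\alpha_k\vx$ with $\alpha_k$ real and
\[
\alpha_{k+1}-1=\frac{2(\alpha_k-1)^2(2\alpha_k+1)}{6\alpha_k^2+B-2}.
\]
Thus $0<\alpha_1-1\le2/\eta$. For $\alpha\ge1$ we have $2(\alpha-1)(2\alpha+1)\le4\alpha^2$. Hence $0\le\alpha_{k+1}-1\le\frac23(\alpha_k-1)$ for $k\ge1$.

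\smallskip\noindent\textbf{2. The case $B\ge8$.}
Write $\vz=\vp_k$, $\vv=\vz-\vx$, $r=\|\vz\|$ and $\nu=B-2+2r^2$. By \eqref{J}, the operator $K=BJ(\vz)$ equals $K_0+4\langle\vz,\cdot\rangle\vz$, where $\nu I\preceq K_0\preceq(\nu+1)I$. The only nonlinear term of $B\Phi$ is $2\|\vz\|^2\vz$. Expanding it about $\vz$ and using $\Phi(\vx)=\mathbf 0$, we get
\[
K(\vp_{k+1}-\vx)=4\langle\vz,\vv\rangle\vv+2\|\vv\|^2\vx=4\langle\vz,\vv\rangle\vz-2\langle\vz+\vx,\vv\rangle\vx .
\]
The Sherman--Morrison formula gives
\[
\|K^{-1}\vz\|=\frac{\|K_0^{-1}\vz\|}{1+4\langle\vz,K_0^{-1}\vz\rangle}\le\frac{r/\nu}{1+4r^2/(\nu+1)} .
\]
Therefore $\|\vp_{k+1}-\vx\|\le\psi\|\vv\|$, where
\[
\psi=\frac{\nu+1}\nu\cdot\frac{4r^2}{\nu+1+4r^2}+\frac{2(r+1)}\nu .
\]
This expression decreases in $\nu$, and $\nu\ge6+2r^2$. Substituting $\nu=6+2r^2$ gives
\[
1-\psi\ge\frac{(r-2)^2(2r^2+2r+3)+(2r^2-3r+2)}{(r^2+3)(6r^2+7)} .
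\]
The right side is continuous and positive on $[0,\infty)$ and tends to $1/3$. It is therefore bounded below by an absolute positive constant.
\end{proof}

\end{document}
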